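# Deterministic Methods in Min-Max Continuous Location: Nearly Tight Evaluation Bounds at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the minimization, over a ball in $\mathbb R^s$, of the maximum of $n$ Lipschitz continuous quasiconvex functions. This class contains the quasiconvex min-max location models with arbitrary gauges. Each function is accessible only through its values and cutting planes, and only these evaluations are counted. We give a deterministic algorithm that reaches accuracy $\epsilon$ with $O(ns^2\log s)$ evaluations, plus a term that is polynomial in $s$ and $\log(1/\epsilon)$ and independent of $n$. We also prove that every deterministic algorithm needs $\Omega(ns^2)$ evaluations if $s\ge4$, $n\ge2s$, and $\epsilon\le s^{-s^4}$. Thus, for high accuracy and many functions, the deterministic cost per function is $s^2$ up to a factor $\log s$, whereas $O(s)$ suffices with randomization.

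**Key Words.** Location theory, min-max programming, quasiconvexity, cutting planes, oracle complexity, lower bounds.

## 1. Introduction

Consider demand points $d_1,\dots,d_n\in\mathbb R^s$, $s\ge2$, each equipped with a compact convex set $\mathcal G_i$ having $0$ in its interior. The distance from $d_i$ to a facility at $x$ is measured by the gauge $\gamma_{\mathcal G_i}(x-d_i)$. Frenk, Gromicho, and Zhang (Ref. 1) study the minimization of the largest of the disutilities

$$\varphi_i(x):=f_i\big(\gamma_{\mathcal G_1}(x-d_1),\dots,\gamma_{\mathcal G_n}(x-d_n)\big).$$

Suppose that the $f_i$ are nondecreasing, quasiconvex, and differentiable with locally bounded gradients. Then each $\varphi_i$ is quasiconvex and Lipschitz continuous on bounded sets, and a ball containing an optimal location can be computed. After scaling, one arrives at

$$\text{(P)}\qquad \varphi^*:=\min_{x\in\mathcal B}\varphi(x),\qquad \varphi:=\max_{1\le i\le n}\varphi_i,$$

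where $\mathcal B$ is the closed Euclidean unit ball and the following holds.

**Assumption 1.1.** Each $\varphi_i$ is quasiconvex and 1-Lipschitz on $\mathcal B$. It is accessible only through *evaluations*. An evaluation of $\varphi_i$ at $x\in\mathcal B$ returns $\varphi_i(x)$ and a nonzero vector $u$ such that $\langle u,y-x\rangle\le0$ whenever $\varphi_i(y)<\varphi_i(x)$.

Evaluations are the natural unit of cost when $\varphi_i$ depends only on the $i$th distance, as in the test problems of Ref. 1. For $0<\epsilon\le1$, let $Q(n,s,\epsilon)$ be the least worst-case number of evaluations with which a deterministic algorithm finds $x\in\mathcal B$ with $\varphi(x)\le\varphi^*+\epsilon$. Put $\Lambda:=\log_2(2/\epsilon)$.

The ellipsoid algorithm of Ref. 1 evaluates all $n$ functions for each objective cut, and so uses $O(ns^2\Lambda)$ evaluations. The center-of-gravity method (Refs. 2 and 3) uses $O(ns\Lambda)$. At high accuracy, its number of iterations is optimal for a single function (Ref. 4). This leaves open how often each of many functions has to be consulted.

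For explicitly given linear or Euclidean constraints, there are exact linear-time algorithms in fixed dimension (Refs. 5 and 6). Clarkson's randomized algorithm (Ref. 7) tests each constraint $O(s)$ times on average, and methods of this kind apply to quasiconvex programs (Ref. 8). Its derandomization by Chazelle and Matoušek (Ref. 9) requires bounded VC-dimension, which arbitrary gauges do not provide. For general convex constraints in the plane, Chan (Ref. 10) gives a deterministic algorithm with $O(n\log n)$ exact primitive operations. Evaluation counts that are polynomial in $1/\epsilon$ and independent of the dimension are studied in Ref. 11 for maxima and in Ref. 12 for sums. The latter paper exhibits a gap between deterministic and randomized methods in that regime.

We prove the following two bounds:

$$Q(n,s,\epsilon)\le O(ns^2\log s)+(s\Lambda)^{O(1)}\quad\text{for all }n,s,\epsilon,\tag{1}$$

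$$Q(n,s,\epsilon)\ge n\lfloor s/4\rfloor^2/16\quad\text{if }s\ge4,\ n\ge2s,\ \epsilon\le s^{-s^4}.\tag{2}$$

All implied constants in this paper are absolute. By (1), the accuracy does not enter the leading term at all. By (2), the quadratic dependence on the dimension is unavoidable once polynomially many digits are required. A bound of the same order as (2) holds for the Rawls problem, in which the $\varphi_i$ are the gauge distances themselves. We know of no earlier lower bound for this problem that is superlinear in $s$ per function.

Both bounds have the same geometric explanation. A function that is small at some points is small on their convex hull. About $s$ points per function are needed before different hulls overlap, and this work may have to be repeated about $s$ times.

Only evaluations are counted. The algorithm behind (1) uses centers of gravity and tables whose existence is shown by counting, and we make no claim about its running time. Section 2 collects the geometric tools, Section 3 proves (1), and Section 4 proves (2).

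## 2. Properties

Write $[N]:=\{1,\dots,N\}$. The first result says that every finite point set has a point that lies in the convex hull of almost every sample of size $O(s\log s)$. We need the following theorem of Barthe and Forster (Refs. 13 and 14; see Theorem 1.2 of Ref. 15).

Let vectors $z_v$, $v\in T$, span a space of dimension $m$, and suppose that every $T'\subseteq T$ spans a space of dimension at least $m|T'|/|T|$. Then there are scalars $\alpha_v>0$ and a linear isomorphism $A$ from their span onto $\mathbb R^m$ such that the vectors $y_v:=\alpha_vAz_v$ satisfy

$$\sum_{v\in T}y_vy_v^{\mathsf T}=I,\qquad \|y_v\|^2\le 2m/|T|.$$

Such scalings have been used to construct centerpoints (Refs. 16 and 17). The concentration argument below is the one used for embedding subspaces of $L_1$ (Refs. 18 and 19).

**Lemma 2.1.** Let $x_1,\dots,x_N\in\mathbb R^s$, and let $G\subseteq[N]$ with $|G|\ge N/16$. There is a point $c\in\operatorname{conv}\{x_v:v\in G\}$ with the following property. For every $\omega\ge2$ and $k\ge k(\omega):=\lceil C_0s\log(s\omega)\rceil$, where $C_0$ is an absolute constant, all but a fraction $1/\omega$ of the tuples $(v_1,\dots,v_k)\in[N]^k$ satisfy

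$$c\in\operatorname{conv}\{x_{v_j}:v_j\in G\}.\tag{3}$$

Moreover, every closed halfspace containing $c$ contains $x_v$ for at least $N/(2k(2))$ indices $v\in G$.

**Proof.** Put $z_v:=(x_v,1)$. Choose a nonempty $T\subseteq G$ that maximizes the ratio of $|T|$ to the dimension $m$ of the span of its vectors. The quoted theorem applies to $T$, and $m/|T|\le16(s+1)/N$. Put

$$\theta:=\frac1{32(s+1)},\qquad c:=\frac{\sum_{v\in T}\alpha_vx_v}{\sum_{v\in T}\alpha_v}.$$

Let $u_v:=\sqrt{\theta N}\,y_v$ for $v\in T$, and $u_v:=0$ otherwise. If $U$ is uniformly distributed over the list $u_1,\dots,u_N$, then

$$\|U\|\le1,\qquad \mathbb E\,UU^{\mathsf T}=\theta I.$$

Choose the tuple at random, and write $U_j:=u_{v_j}$. With $t_+:=\max\{t,0\}$, define

$$Y:=\{y:\mathbb E|\langle y,U\rangle|\le1\},\qquad Z:=\sup_{y\in Y}\Big|\sum_{j=1}^k\big(\langle y,U_j\rangle_+-\mathbb E\langle y,U\rangle_+\big)\Big|.$$

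If (3) fails, some affine function is positive at $c$ and nonpositive at all sampled points with index in $T$. This gives a vector $y$ with $\mathbb E\langle y,U\rangle>0$ and $\langle y,U_j\rangle\le0$ for all $j$. After normalizing $\mathbb E|\langle y,U\rangle|=1$, we have $\mathbb E\langle y,U\rangle_+>1/2$. Hence, failure of (3) implies $Z>k/2$.

Let $p:=\ln(\omega/\theta)$ and $V:=\sum_j\varepsilon_jU_j$, with independent random signs $\varepsilon_j$. Symmetrization and contraction (Lemma 6.3 and Theorem 4.12 of Ref. 20) give

$$\|Z\|_{L_p}\le4\,\Big\|\sup_{y\in Y}|\langle y,V\rangle|\Big\|_{L_p}.$$

For $y\in Y$, we have $\theta\|y\|^2=\mathbb E\langle y,U\rangle^2\le\|y\|$, so $\|y\|\le1/\theta$. Also,

$$\langle y,V\rangle=\theta^{-1}\,\mathbb E_U[\langle y,U\rangle\langle U,V\rangle].$$

Apply Hölder's inequality to the measure with density $|\langle y,U\rangle|$. This measure has total mass at most 1 and density at most $1/\theta$, so

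$$|\langle y,V\rangle|^p\le\theta^{-p-1}\,\mathbb E_U|\langle U,V\rangle|^p.$$

For fixed $\|u\|\le1$, the variable $\langle u,V\rangle$ is a sum of $k$ independent centered terms, each bounded by 1 and of variance at most $\theta$. By Bernstein's inequality, its $L_p$-norm is $O(\sqrt{pk\theta}+p)$. Since $\theta^{-1/p}\le e$, we obtain

$$\|Z\|_{L_p}=O\big(k\sqrt{p/(k\theta)}+p/\theta\big).$$

For $C_0$ large enough, this is at most $k/(2e)$. Markov's inequality then gives $\Pr(Z>k/2)\le e^{-p}\le1/\omega$.

Finally, if (3) holds, a closed halfspace containing $c$ contains a sampled point with index in $G$. For $k=k(2)$, this happens with probability at least $1/2$. A union bound over the $k$ samples proves the last assertion. □

A deterministic algorithm must fix its samples before it sees the points. For most functions this does no harm, because there are few combinatorially different point sets. A related overlap phenomenon for sparse hypergraphs is studied in Ref. 21.

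**Definition 2.1.** Consider pairs $(x_1,t_1),\dots,(x_N,t_N)\in\mathbb R^s\times\mathbb R$ and a point $c\in\mathbb R^s$. Their *type* consists of the signs of all differences $t_v-t_w$ and of all square minors of the matrix with columns $(x_1,1),\dots,(x_N,1),(c,1)$. A *range* is a set $\mathcal H\times(-\infty,\tau]$, with $\mathcal H$ a closed halfspace.

By Cramer's rule, the type determines the minimal affine dependences among the points, together with the signs of their coefficients. Therefore, it determines which subsets of the $x_v$ have $c$ in their convex hull, and which subsets of the pairs are cut out by ranges.

**Lemma 2.2.** For every $N_0\ge2$, there is a number $W=O(s^2N_0\log N_0)$ with the following property. Let $N\le N_0$. Suppose that, for each type of $N$ pairs, at most a fraction $1/\omega$ of the tuples in $[N]^k$ are declared bad. Then tuples can be assigned to any $m$ indices so that, for every type, at most $6m/\omega+W$ indices have a bad tuple.

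**Proof.** By Warren's bound (Ref. 22), $M$ polynomials of degree at most $\Delta$ in $\nu\le M$ variables have at most $(8e\Delta M/\nu)^\nu$ sign patterns. Here $\nu=s(N+1)$, $\Delta\le s+1$, and $M\le(2N+4)^{s+1}$. There are at most $N^N$ orderings of the $t_v$, with ties allowed. So there are fewer than $2^W$ types, for a suitable $W$ of the stated order.

Assign the tuples independently and uniformly. For a fixed type, Chernoff's bound shows that at least $6m/\omega+W$ indices get a bad tuple with probability at most $2^{-W}$. A union bound completes the proof. □

The exceptional indices are handled by an adaptive rule. A *schedule* for an index set $S$ works in rounds $v=1,\dots,N$. In round $v$, it names a set $J_v\subseteq S$ and is then shown an arbitrary pair $(x_v,t_v)$. We say that $i$ *sees* this pair if $i\in J_v$. The device of collecting exceptional indices and treating them separately comes from Ref. 7.

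**Lemma 2.3.** Let $N\le N_0$ and $r\ge2$ be powers of two, and let $W$ be as in Lemma 2.2. Every finite set $S$ has a schedule with $N$ rounds such that:

(i) for each $i\in S$, a range containing no pair seen by $i$ contains at most $2N/r$ of the pairs;

(ii) $\sum_v|J_v|\le C_1sr^3|S|+112NN_0W$, where $C_1\ge1$ is an absolute constant.

**Proof.** We use induction on $N$, simultaneously for all $r$ and $S$. If $N\le r^2$ or $|S|<112r^2W$, take $J_v:=S$ in every round. Then (i) is trivial. The total size is at most $r^2|S|$ in the first case, and at most $112NN_0W$ otherwise.

In the remaining case, split the rounds into $r$ epochs of $N/r$ rounds each, and put $\omega:=112r^2$. Call a tuple of rounds of an epoch bad if its pairs miss some range that contains more than a fraction $1/r$ of the pairs of that epoch. This depends only on the type, with $c:=0$.

Ranges have VC-dimension $O(s)$. By the $\varepsilon$-net theorem (Ref. 23), there is a tuple length $k\le C'sr^2$, with $C'$ absolute, for which at most a fraction $1/\omega$ of the tuples are bad. Lemma 2.2 assigns a tuple to each $i\in S$ so that, in every epoch, the number of indices with a bad tuple is at most

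$$6|S|/\omega+W\le7|S|/\omega=|S|/(16r^2).$$

Maintain a set $S'$, initially empty. In each epoch, let every $i\in S$ see the rounds in its tuple. At the same time, run the schedule for $S'$ with parameters $N/r$ and $2r$, and add its sets to the $J_v$. After the epoch, add to $S'$ all indices whose tuple was bad. Thus, $|S'|\le|S|/(16r)$ throughout.

To prove (i), fix $i$ and a range containing no pair seen by $i$. In the epoch after which $i$ enters $S'$, if there is one, the range contains at most $N/r$ pairs. In every other epoch, it contains at most $N/r^2$ pairs, either because the tuple of $i$ is not bad or by the induction hypothesis. The total is at most $2N/r$.

For (ii), the total size is at most

$$r\Big(k|S|+C_1s(2r)^3\frac{|S|}{16r}+112\frac NrN_0W\Big)\le\big(C'+C_1/2\big)sr^3|S|+112NN_0W.$$

It suffices to take $C_1\ge2C'$. □

## 3. Cutting-Plane Algorithm with Partial Evaluations

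In round $v$, the algorithm chooses a point $x_v\in\mathcal B$ and a nonempty set $I_v\subseteq[n]$. It evaluates only the functions with index in $I_v$, and records

$$t_v:=\max_{i\in I_v}\varphi_i(x_v).$$

We first show that the points can be chosen so that $t_v$ is often small, whatever the sets $I_v$ are. The search over levels in the proof is in the spirit of maximum finding by threshold queries (Ref. 24).

**Lemma 3.1.** Suppose that $\varphi(0)$ is known, and let $N\ge C_2s\Lambda^2$, where $C_2$ is a suitable absolute constant. There is a rule for choosing $x_1,\dots,x_N$ such that, for all adaptively chosen nonempty sets $I_v$, at least $N/16$ rounds satisfy $t_v\le\varphi^*+\epsilon$.

**Proof.** Put $\delta:=\epsilon/2$ and $B:=\lceil3s\ln(2/\delta)\rceil$.

A *trial at level $\lambda$* consists of $2B$ rounds. It starts with $\mathcal K:=\mathcal B$, and always takes $x_v$ to be the center of gravity of $\mathcal K$. If $t_v>\lambda$, it takes the vector $u$ of a function attaining $t_v$ and removes from $\mathcal K$ the points with $\langle u,y-x_v\rangle>0$. Every removed point has $\varphi(y)\ge t_v>\lambda$.

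The trial *fails* if at least $B$ cuts are made, and *succeeds* otherwise. In a successful trial, more than $B$ rounds have $t_v\le\lambda$.

By Grünbaum's theorem (Ref. 25), each cut leaves at most a fraction $1-1/e$ of the volume. So after a failure, the volume of $\mathcal K$ is less than $(\delta/2)^s\operatorname{vol}(\mathcal B)$. Hence, for an optimal $x^*$, some point of $x^*+(\delta/2)(\mathcal B-x^*)$ has been removed. Since $\varphi\le\varphi^*+\delta$ on that set, a failure implies

$$\lambda<\varphi^*+\delta.\tag{4}$$

Start with $l:=\varphi(0)-1$ and $j:=0$. Run $T:=\lfloor N/(2B)\rfloor$ trials, each at the level $\lambda:=l+2^j\delta$, and choose any leftover rounds arbitrarily. After a failure, set $l:=\lambda$ and $j:=j+1$. After a success, set $j:=\max\{j-1,0\}$.

By (4), we always have $l\le\varphi^*+\delta$. Since $\varphi^*\le\varphi(0)$, a failure requires $2^j<1+1/\delta$. So $j$ never exceeds $J:=\lceil\log_2(1+1/\delta)\rceil$, and there are at least $(T-J)/2$ successes.

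A success with $j=0$ has level at most $\varphi^*+2\delta$. Between two successes with the same $j\ge1$, there is a failure with index $j-1$, which raises $l$ by $2^{j-1}\delta$. Therefore, if a success with $j\ge1$ is followed by two more with the same $j$, its level is at most a later value of $l$.

It follows that all but $2J$ successes have level at most $\varphi^*+\epsilon$. For $C_2$ large enough, $T\ge10J$, and so at least $T/4\ge N/(16B)$ successes have this property. Each contributes at least $B$ rounds. □

We now fix the parameters. Let $N=N_0$ be the least power of two for which Lemma 3.1 applies. Put $\omega:=s^8$ and $k:=k(\omega)$, and let $r$ be the least power of two exceeding $4k(2)$. Then $N=O(s\Lambda^2)$, $k=O(s\log s)$, and $r=O(s^2)$.

Given $N$ pairs, let $\tau$ be the $\lceil N/16\rceil$th smallest of the $t_v$, and put

$$G:=\{v:t_v\le\tau\}.\tag{5}$$

Whether a tuple satisfies (3) for this $G$ depends only on the type. For a given type, declare the tuples violating (3) bad if they form a fraction at most $1/\omega$ of all tuples. Otherwise, declare no tuple bad. Lemma 2.2 then assigns a tuple in $[N]^k$ to each $i\in[n]$, once and for all.

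**Algorithm 3.1.**

Step 0. Evaluate all functions at $0$. Set $S:=\emptyset$ and $m:=1$.

Step 1. Perform $N$ rounds, choosing the points $x_v$ by Lemma 3.1. Let $I_v$ consist of the index 1, the indices whose tuple contains $v$, and the set $J_v$ named by the schedule of Lemma 2.3 for $S$, with parameter $r$.

Step 2. Define $G$ by (5), and let $c_m$ be the point of Lemma 2.1. Call $i$ *covered* if
$$c_m\in\operatorname{conv}\{x_v:v\in G,\ i\in I_v\}.$$
Add all uncovered indices to $S$.

Step 3. If $m<s+2$, set $m:=m+1$ and go to Step 1. Otherwise, use Radon's theorem to split $c_1,\dots,c_{s+2}$ into two parts whose convex hulls meet, and output a common point $\hat x$.

**Theorem 3.1.** Under Assumption 1.1, Algorithm 3.1 returns $\hat x\in\mathcal B$ with $\varphi(\hat x)\le\varphi^*+\epsilon$, using $O(ns^2\log s)+(s\Lambda)^{O(1)}$ evaluations.

**Proof.** Consider the $m$th pass through Steps 1 and 2. By Lemma 3.1, $\tau\le\varphi^*+\epsilon$. So, by quasiconvexity, every covered index satisfies

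$$\varphi_i(c_m)\le\varphi^*+\epsilon.\tag{6}$$

Suppose that an index $i$ belongs to $S$ at the start of the pass and is not covered. Then some closed halfspace $\mathcal H$ contains $c_m$ but no $x_v$ with $v\in G$ and $i\in I_v$. The range $\mathcal H\times(-\infty,\tau]$ contains no pair seen by $i$, so by Lemma 2.3 it contains at most $2N/r$ pairs. By Lemma 2.1, it contains at least $N/(2k(2))>2N/r$ pairs, a contradiction.

Hence, each index is uncovered in at most one pass. One of the two parts in Step 3 avoids that pass, so (6) and quasiconvexity give $\varphi_i(\hat x)\le\varphi^*+\epsilon$ for every $i$.

It remains to count the evaluations. An uncovered index has a tuple violating (3), and by Lemma 2.1 such a tuple was declared bad for the type that occurred. Therefore,

$$|S|\le(s+2)(6n/\omega+W)$$

throughout. Step 0 uses $n$ evaluations, and each of the $s+2$ passes uses at most

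$$N+kn+C_1sr^3|S|+112N^2W=O(ns\log s)+O(s^8W+N^2W).$$

Since $N$ and $W$ are polynomial in $s$ and $\Lambda$, the result follows. □

For comparison, we record what Clarkson's idea gives in the present model. The estimate in the proof is the sampling argument of Refs. 7 and 26.

**Proposition 3.1.** Under Assumption 1.1, and if the answer to an evaluation depends only on $i$ and $x$, a randomized algorithm finds a point with $\varphi\le\varphi^*+\epsilon$ using an expected number of $O(ns)+(s\Lambda)^{O(1)}$ evaluations.

**Proof.** Put $M:=\lceil3s\ln(2/\epsilon)\rceil$ and $m:=(s+2)M^2$, and start with $S:=\emptyset$. In each of $s+2$ passes, draw $m$ independent uniform indices. Run $M$ center-of-gravity iterations on the maximum over these indices and $S$, breaking ties by index. By the volume argument of Lemma 3.1, the best iterate $c$ has a value $t\le\varphi^*+\epsilon$. Evaluate all functions at $c$, and add to $S$ those with $\varphi_i(c)>t$. Radon's theorem finishes the algorithm as before.

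Suppose that one more random index $i$ has $\varphi_i(c)>t$. Then $i$ differs from the other draws, and it attains the maximum at some iterate of the run that includes it. At most $M$ of the $m+1$ draws can have both properties. By symmetry, a pass adds on average at most $nM/(m+1)$ indices to $S$. So each pass costs on average at most $n+M(m+\mathbb E|S|)\le2n+Mm$ evaluations. □

## 4. Lower Bound

In this section, $k$ is an integer with $1\le k\le s/4$, and $n\ge8k$. Put

$$q:=\lfloor n/(8k)\rfloor,\qquad T:=k^2,\qquad K:=s^3,\qquad \rho:=K^{-T},\qquad \sigma:=\rho^{11k}.$$

Note that $\rho\le1/(16s)\le1/64$.

As in Ref. 4, the instance is built by an adversary while the algorithm runs. The adversary keeps a compact convex *region* $\mathcal R\subseteq\mathcal B$, which only shrinks. For each $i$, it also keeps a list $X_i$ of *recorded points*, initially empty. At the end, it chooses a point $z$ of the last region and defines

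$$\mathcal C_i:=\operatorname{conv}(X_i\cup\{z\}),\qquad\varphi_i(x):=\operatorname{dist}(x,\mathcal C_i).\tag{7}$$

These functions are convex and 1-Lipschitz, and $\varphi^*=0$.

When $\varphi_i$ is evaluated at $y$, the adversary finds the point $p$ of $\operatorname{conv}(X_i\cup\mathcal R)$ nearest to $y$. It returns $\|y-p\|$ and $u:=y-p$, or any nonzero $u$ if $y=p$. Since $\mathcal R$ is convex, $p\in\operatorname{conv}(X_i\cup\{p'\})$ for some $p'\in\mathcal R$, and the adversary appends $p'$ to $X_i$.

The final set $\mathcal C_i$ contains $p$ and is contained in the set from which $p$ was chosen. So all answers are correct for (7). In summary, *each evaluation records one point of the current region*.

The next lemma describes one phase. It absorbs about $nk/8$ evaluations and gives up only two dimensions.

**Lemma 4.1.** Let the current region be a ball of radius $R\ge\rho^{3k-3}$ in a flat of dimension $D\ge2k+2$, and let $\mathcal I\subseteq[n]$ with $|\mathcal I|\ge3n/4$. The adversary can answer $Tq$ evaluations and then produce:

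- a new region, which is a ball of radius $\rho^3R$ in a flat of dimension $D-2$;
- a set $\mathcal I'\subseteq\mathcal I$ with $|\mathcal I'|\ge|\mathcal I|-q$, and indices $a,b\in\mathcal I'$;
- 1-Lipschitz affine functions $\ell,h$ on $\mathbb R^s$ that vanish on the new region.

These can be chosen so that the points recorded during the phase satisfy:

(i) $\ell\ge\sigma$ at the points of every index in $\mathcal I'$;

(ii) $h\ge\sigma$ at the points of $a$, and $h\le-\sigma$ at the points of $b$.

**Proof.** Use orthogonal coordinates $(u,w,x)\in\mathbb R\times\mathbb R\times\mathbb R^{D-2}$ in the flat, with origin at the center of the ball and unit of length $R/s$. The ball contains $[-1,1]^D$.

The *cap* over an interval $[\xi-\beta,\xi+\beta]$ is the convex set

$$\{(u,w):w\ge u^2,\ w-2\xi u+\xi^2\le\beta^2\}.$$

It is the part of the plane between the parabola and its chord. The *open cap* is obtained by making the second inequality strict. Nested intervals have nested caps and nested open caps. Intervals with disjoint interiors have disjoint open caps.

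The phase has $T$ steps. After step $t$, the region $\mathcal R_t$ is the product of the cap over an interval of half-length $\rho_t:=K^{-t}$ and a cube of half-side $\rho_t$ in the $x$-coordinates. We start with $\mathcal R_0$, given by $[-1,1]$ and $[-1,1]^{D-2}$. In step $t$, the adversary answers $q$ evaluations using $\mathcal R_{t-1}$, and then chooses the new cap and cube as follows.

*Choice of the cap.* Divide the interval into $K$ equal parts. Choose a part whose open cap contains at most $q/K$ of the $q$ new points, and remove the indices of these points from $\mathcal I$. Let $\mathcal I'$ be the set that remains after $T$ steps. At most $Tq/K\le q$ indices are removed.

*Choice of the cube.* Consider each ordered pair of indices that together have at most $2k$ points so far in this phase. Since $2k\le D-2$, there is an affine function $g_t$ of $x$ that vanishes at these points and whose gradient has maximum norm 1. If the pair has no points, let $g_t$ vanish at $0$. In either case, $|g_t|\le2s$ on $\mathcal R_0$.

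Divide the cube into $K^{D-2}$ equal subcubes. A subcube *spoils* the pair if $|g_t|<\rho_t$ somewhere on it, in which case $|g_t|<(D-1)\rho_t$ at its center. Along a coordinate direction in which $g_t$ has coefficient $\pm1$, the values at consecutive centers differ by $2\rho_t$. Hence, at most a fraction $s/K$ of the subcubes spoil the pair. Choose a subcube that spoils at most $sn^2/K$ pairs. In the whole phase, at most $Tsn^2/K\le n^2/16$ pairs are spoiled.

*Choice of $a$ and $b$.* At most $Tq/k\le n/8$ indices have more than $k$ points in the phase, and $|\mathcal I'|\ge5n/8$. So at least $n/2$ indices of $\mathcal I'$ have at most $k$ points. Each of them shares a step with at most $kq\le n/8$ indices. This gives at least $3n^2/16$ ordered pairs of such indices that have no points in a common step. Choose one of them, $(a,b)$, that was never spoiled.

For this pair, after changing signs if necessary, we have $g_t\ge\rho$ on $\mathcal R_t$. Also, $g_t$ vanishes at the points of $a$ and $b$ from steps $1,\dots,t$. Put $g_0:=1$.

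*Construction of $\ell$.* Let $\xi$ and $\eta$ be the centers of the last interval and the last cube. Put

$$z':=(\xi,\ \xi^2+\rho^2/2,\ \eta),\qquad\ell_0:=w-2\xi u+\xi^2-\rho^2/2.$$

Then $\ell_0(z')=0$ and $\|\nabla\ell_0\|\le3$. The points of the indices in $\mathcal I'$ satisfy $w\ge u^2$ and lie outside the last open cap. So $\ell_0\ge\rho^2/2$ at these points.

On the ball of radius $\rho^2/8$ about $z'$, we have $|\ell_0|\le3\rho^2/8$, and hence

$$w-u^2=\ell_0+\rho^2/2-(u-\xi)^2\ge0.$$

Thus, this ball lies in $\mathcal R_T$.

*Construction of $h$.* Let $t_1<\dots<t_m$, $m\le2k$, be the steps in which $a$ or $b$ has a point. Put $e_j:=1$ if step $t_j$ has a point of $a$, and $e_j:=-1$ if it has a point of $b$. With $M:=4s/\rho$, define

$$h_1:=\sum_{j=1}^me_jM^jg_{t_j-1}.$$

A point of $a$ or $b$ from step $t_j$ lies in $\mathcal R_{t_j-1}$, and the terms after the $j$th vanish at it. At such a point,

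$$e_jh_1\ge M^j\rho-2s\sum_{j'<j}M^{j'}\ge4sM^{j-1}-3sM^{j-1}\ge1.$$

The function

$$h_0:=h_1-\frac{h_1(z')}{g_T(z')}\,g_T$$

has the same values as $h_1$ at all points of $a$ and $b$, and it vanishes at $z'$. Since $|h_1(z')|\le3sM^m$, $g_T(z')\ge\rho$, and $\|\nabla g_t\|\le s$, we obtain

$$\|\nabla h_0\|\le M^{m+2}\le\rho^{-8k}.$$

Finally, return to the original unit of length, noting that $R/s\ge\rho^{3k}$. Put

$$\ell:=\frac R{3s}\,\ell_0,\qquad h:=\frac Rs\,\rho^{8k}h_0,$$

and extend both to $\mathbb R^s$ by orthogonal projection onto the flat. They are 1-Lipschitz and satisfy (i) and (ii). Within the flat, choose a flat of dimension $D-2$ through $z'$ on which both vanish. In it, take the ball about $z'$ of radius $\rho^3R$. As $\rho^3R\le(R/s)\rho^2/8$, this ball lies in $\mathcal R_T$. □

**Theorem 4.1.** Let $1\le k\le s/4$, $n\ge8k$, and $\epsilon\le s^{-81k^4}$. Then $Q(n,s,\epsilon)>nk^2/16$. This holds even if the $\varphi_i$ are Euclidean distances to polytopes with a common point.

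**Proof.** It suffices to take $\epsilon=s^{-81k^4}=\rho^{27k^2}$. Suppose that an algorithm uses at most $nk^2/16\le kTq$ evaluations. By adding dummy evaluations, we may assume that it uses exactly $kTq$.

Starting from $\mathcal B$ and $\mathcal I_0:=[n]$, apply Lemma 4.1 $k$ times, obtaining sets $\mathcal I_1\supseteq\dots\supseteq\mathcal I_k$. Its hypotheses hold each time, because $s-2(k-1)\ge2k+2$ and $kq\le n/8$. The last region is a ball of radius $\rho^{3k}$ and positive dimension. If the algorithm outputs $y$, choose $z$ in this ball with

$$\|y-z\|\ge\rho^{3k},\tag{8}$$

and define the instance by (7).

Suppose that $\varphi(y)\le\epsilon$. For each $i$, choose $p_i\in\mathcal C_i$ with $\|p_i-y\|\le\epsilon$, and write $p_i$ as a convex combination of $z$ and the points of $X_i$. Let $w_{ij}$ be the total weight of the points recorded in phase $j$. With $\epsilon_j:=(19/\sigma^2)^j\epsilon$, we claim that

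$$w_{i1}+\dots+w_{ij}\le\epsilon_j\qquad\text{for every }i\in\mathcal I_j.\tag{9}$$

This is trivial for $j=0$. Assume it for $j-1$, and take $a,b,\ell,h$ from phase $j$. The functions $\ell$ and $h$ vanish at $z$ and at all points of later phases, and they are bounded by 2 in absolute value on $\mathcal B$. Hence, by (ii),

$$h(p_a)\ge\sigma w_{aj}-2\epsilon_{j-1},\qquad h(p_b)\le2\epsilon_{j-1}.$$

Since $\|p_a-p_b\|\le2\epsilon\le2\epsilon_{j-1}$, it follows that $w_{aj}\le6\epsilon_{j-1}/\sigma$. For $i\in\mathcal I_j$, property (i) now gives

$$\sigma w_{ij}-2\epsilon_{j-1}\le\ell(p_i)\le\ell(p_a)+2\epsilon\le2w_{aj}+4\epsilon_{j-1}.$$

Thus, $w_{ij}\le18\epsilon_{j-1}/\sigma^2$, which proves (9).

Choose any $i\in\mathcal I_k$. By (9), $\|p_i-z\|\le2\epsilon_k$. Moreover, $\epsilon_k\le\rho^{-23k^2}\epsilon=\rho^{4k^2}$. Therefore,

$$\|y-z\|\le3\rho^{4k^2}<\rho^{3k},$$

contradicting (8). □

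Taking $k=\lfloor s/4\rfloor$ gives (2). The same adversary works for the simplest location model with gauges.

**Corollary 4.1.** Let $1\le k\le s/4$, $n\ge8k$, and $\epsilon\le s^{-81k^4}/8$. Consider the Rawls problem

$$\min_{y\in\mathbb R^{s+1}}\ \max_{0\le i\le n}\gamma_{\mathcal G_i}(y-d_i),$$

with known demand points and with sets $\tfrac12\mathcal B'\subseteq\mathcal G_i\subseteq2\mathcal B'$, where $\mathcal B'$ is the unit ball of $\mathbb R^{s+1}$. In the worst case, a deterministic algorithm needs more than $nk^2/16$ evaluations of a gauge and a subgradient to reach accuracy $\epsilon$.

**Proof.** Identify $\mathbb R^s$ with $\mathbb R^s\times\{0\}$. Take $d_0:=(0,1)$ and distinct points $d_i:=(a_i,-1)$ with $\|a_i\|\le1/2$. Put $\mathcal C_0:=\mathcal B$ and

$$\mathcal G_i:=\operatorname{conv}\big((\mathcal C_i-d_i)\cup\tfrac12\mathcal B'\big).$$

For $i\ge1$, the adversary answers with $\operatorname{conv}(X_i\cup\mathcal R)$ in place of $\mathcal C_i$. It records one point of $\mathcal R$ so that the boundary point determining the gauge value remains in $\mathcal G_i$. The final gauge is nowhere smaller and has the same value at the query point. So the values and subgradients remain correct.

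The point $z$ has objective value at most 1. Hence, an $\epsilon$-optimal point $y$ has all distances at most $1+\epsilon$. For $i=0$, this forces the last coordinate of $y$ to be at least $-\epsilon$. For $i\ge1$, write

$$y-d_i=\alpha(p-d_i)+\beta v,\qquad p\in\mathcal C_i,\quad\|v\|\le\tfrac12,\quad\alpha,\beta\ge0,\quad\alpha+\beta\le1+\epsilon.$$

The last coordinate gives $\alpha+\beta/2\ge1-\epsilon$. It follows that $\beta\le4\epsilon$ and $|\alpha-1|\le3\epsilon$, so $\|y-p\|\le8\epsilon$. Thus, the projection of $y$ onto $\mathbb R^s$ is within $8\epsilon$ of every $\mathcal C_i$, and the proof of Theorem 4.1 applies to this projection. □

Theorems 3.1 and 4.1 together show that, for $s\ge4$,

$$\frac{\lfloor s/4\rfloor^2}{16}\le\sup_{0<\epsilon\le1}\ \limsup_{n\to\infty}\frac{Q(n,s,\epsilon)}n=O(s^2\log s).$$

At $\epsilon=s^{-s^4}$, the two bounds agree up to a factor $O(\log s)$ as soon as $n$ exceeds a fixed polynomial in $s$. By Proposition 3.1, randomization saves a factor of order at least $s$ in that range. We do not know whether the factor $\log s$ is necessary, nor the least number of digits for which $\Omega(ns^2)$ evaluations are required.
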